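# The Optimal Sample Complexity of Nested Compositional MiniMax Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study compositional minimax problems whose inner function is itself the value of such a problem, and so on to depth $K$. This structure arises in multi-period risk-averse and robust decision making, and it contains multistage stochastic programming. For convex problems with decisions in $\mathbb R^d$ and dual condition number $\kappa$, we prove that the sample complexity is
$$\epsilon^{-2}\min\{d,\ \kappa/\epsilon,\ \epsilon^{-2}\}^{K-1},$$
up to a factor $\mathrm{poly}(K,\log(1/\epsilon))$ per level. Without convexity it is $\epsilon^{-2}d^K$.

Two variance reduction methods give the upper bounds. They improve the classical rate $\epsilon^{-2K}$ to $\epsilon^{-(K+1)}$ for convex problems with bounded $\kappa$, and to $\tilde O(\epsilon^{-2})$ in fixed dimension. The lower bounds use secret sharing and hold for all algorithms. They show that $\epsilon^{-2K}$ is optimal for high-dimensional multistage programs. They also show that linear programs with $O(K^2)$ variables per stage can require $2^{K-1}$ samples at constant accuracy. This proves, in the conditional sampling model, the intractability predicted by Shapiro and Nemirovski.

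## 1 Introduction

Risk-averse portfolio selection, robust policy evaluation and AUC maximization all combine an adversary with a nonlinear function of an expectation. They lead to the compositional minimax problem
$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ \mathbb E_\zeta f\big(\mathbb E_\xi[g(x;\xi)],y;\zeta\big).\tag{1}$$
Liu et al. [1] proposed NSTORM for (1) and reported the rate $O(\kappa^3\epsilon^{-3})$ for stationary points. The exponent of $\epsilon$ is the same as without composition. This bears on the guiding question of the area: does nesting expectations make optimization harder?

Problem (1) describes a single period. Over several periods, the inner quantity $g(x;\xi)$ is the value of the next period's problem, conditional on what has been observed. The data then form a tree of depth $K$. A node $\omega$ at depth $k<K$ has an unknown distribution over its children $\xi$, and it inherits a decision $s$ from its parent. Its value is
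$$V_\omega(s)=\min_{x\in\mathcal X_k}\max_{y\in\mathcal Y_k}f_\omega\big(s,x,g_\omega(x),y\big),\qquad g_\omega(x)=\mathbb E_{\xi|\omega}V_\xi(x),\tag{2}$$
where $f_\omega(s,x,u,y)=\mathbb E_{\xi|\omega}f(s,x,u,y;\xi)$. At a leaf, $V_\xi$ is an explicit and possibly vector-valued map. At the root $o$ we minimize
$$\Phi(x)=\max_{y\in\mathcal Y_0} f_o(0,x,g_o(x),y),$$
whose minimum over $\mathcal X_0$ is $\Phi_*$. Problem (1) is the case $K=1$. The choice $f=u+c_\omega(s,x)$ gives a stochastic program with $K+1$ stages.

One *sample* draws a child $\xi$ of any node already seen. It reveals the function $f(\cdot;\xi)$, and also $V_\xi$ if $\xi$ is a leaf. An algorithm is *$\epsilon$-accurate* on a class if its output $\hat x\in\mathcal X_0$ satisfies $\mathbb E\Phi(\hat x)-\Phi_*\le\epsilon$ on every instance. The *sample complexity* is the least worst-case expected number of samples of such an algorithm.

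For general multistage programs, the known methods multiply the cost by $\epsilon^{-2}$ at every level [11, 12, 15]. Shapiro and Nemirovski [11] argued that exponential growth is intrinsic. To our knowledge, it had been proved only for the sample average approximation [13].

In this paper, we determine the sample complexity of (2). For fixed $K$ the results are as follows, with earlier bounds referring to multistage programs.

| Class | Earlier upper bound | This paper |
|---|---|---|
| convex, concave | $O(\epsilon^{-2K})$ | $\tilde\Theta(\epsilon^{-2}\min\{d,\epsilon^{-2}\}^{K-1})$ |
| convex, strongly concave | $O(\epsilon^{-2K})$ | $\tilde\Theta(\epsilon^{-2}\min\{d,\kappa/\epsilon,\epsilon^{-2}\}^{K-1})$ |
| nonconvex, strongly concave | $\tilde O(d^K\epsilon^{-2K})$ | $\tilde\Theta(\epsilon^{-2}d^K)$ |

We first develop Nested Multilevel Descent Ascent (NMDA), a dimension-free first-order method with batch size one. We then give a grid method for small $d$. Finally, we prove that the better of the two is optimal in every regime, up to the per-level factor stated above.

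## 2 Related Work

**Compositional minimization problem:** Stochastic compositional gradient methods were analyzed by Wang et al. [6]. When all layers are sampled independently of one another, the accuracy exponent need not depend on the depth [7, 8]. Conditional sampling with two levels is studied in [9]. Wang and Yang [10] prove a lower bound linear in the number of inner functions, which is close to the case $K=2$ of our Theorem 3. The near-$\epsilon^{-2}$ rate for nested conditional expectations [22] and its extension to optimization [23] concern finite-dimensional inner quantities. In (2), each level passes an entire value function to its parent.

**Minimax optimization problem:** Methods for (1) appear in [1, 2, 3]. Without composition, sharp lower bounds in $\kappa$ and $\epsilon$ are now known for stationary points [4, 5]. These works treat a single minimax problem.

**Multistage optimization problem:** Sampling guarantees for a fixed horizon are given in [11, 12, 14]. The closest algorithm is the dynamic stochastic approximation of Lan and Zhou [15], from which we take the idea of passing approximate subgradients between levels. Exponential lower bounds for Markov decision processes [17] use actions that steer the data process, which decisions in (2) cannot do. For optimal stopping, in fact, the number of sampled paths needed at fixed accuracy does not grow with the horizon [16].

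**Techniques:** Our estimators build on multilevel Monte Carlo [18], its randomized form [19], and its use with strongly convex subproblems [20, 21]. The step sizes are of AdaGrad type [28]. The lower bounds use Shamir's secret sharing [24] and its version for random linear codes [25]. Their alternation of claims and random checks resembles the sum-check protocol [26].

## 3 The Proposed Method

Throughout, $\mathcal X_k,\mathcal Y_k$ are known nonempty closed convex subsets of the Euclidean unit ball of $\mathbb R^d$, and $\mathcal X_{-1}=\{0\}$. Leaves take values in dimension at most $d$. Matrix norms are operator norms, and all objects are assumed measurable. We fix $L\ge2$ and $\mu\in[0,1]$, and write
$$\kappa=L/\mu\in[2,\infty],\qquad Q=KL.$$
A node at depth $k$ has *height* $K-k$. The letter $C$ denotes absolute constants.

### 3.1 Design Challenge

A node needs about $\epsilon^{-2}$ stochastic gradients, and each one requires solving a child's problem. To avoid paying this factor at every level, most children must be solved only roughly. However, the child's problem is not strongly convex, so rough and accurate solutions can be far apart.

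We therefore compare the *slopes* of the child's value function instead of its solutions. A solve of accuracy $\eta$ gives an affine function which, in expectation, supports the value function up to $O(\eta)$. Its slope has mean squared error $O(\kappa\eta)$. The first property controls the bias, and the second permits variance reduction.

### 3.2 Nested Multilevel Descent Ascent (NMDA)

At a node $\omega$ of depth $k$, let $\mathcal U=\{u:\|u\|\le Q\}$ and $\Lambda=\{\lambda\ge0:\|\lambda\|\le1\}$. For $z=(x,u)\in\mathcal Z=\mathcal X_k\times\mathcal U$ and $w=(y,\lambda)\in\mathcal W=\mathcal Y_k\times\Lambda$, put
$$\mathcal L(s,z,w)=f_\omega(s,x,u,y)+\langle\lambda,g_\omega(x)-u\rangle.\tag{3}$$

The routine $\mathrm{CUT}(\omega,s,\eta)$ in Algorithm 1 returns a value and a slope. At a child $\xi$ and a point $x$, it uses the estimator
$$(v,P)=Y_J+\sum_{l=0}^{J-1}\frac{I_l}{\pi_l}\,(Y_l-Y'_{l+1}),\qquad \pi_l=\min\{1,\ 2^{3l/2}\kappa\eta\}.\tag{4}$$
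Here $Y_l,Y_l'$ are outputs of $\mathrm{CUT}(\xi,x,2^l\eta)$ and $I_l\sim\mathrm{Bernoulli}(\pi_l)$, all independent. The calls in the $l$-th summand are made only if $I_l=1$. The index $J$ is the largest nonnegative integer with $2^J\kappa\eta\le1$. We set $J=0$ if there is none or if $\xi$ is a leaf.

**Algorithm 1: $\mathrm{CUT}(\omega,s,\eta)$.**

1. If $\omega$ is a leaf, return $(V_\omega(s),\nabla V_\omega(s))$.
2. Set $T=\lceil(400Q^2/\eta)^2\rceil$ and choose any $z_1\in\mathcal Z$, $w_1\in\mathcal W$.
3. For $t=1,\dots,T$:
   - Draw one child $\xi_t$, and compute $(v_t,P_t)$ by (4) at $(\xi_t,x_t)$.
   - Define $\ell_t(s',z,w)=f(s',x,u,y;\xi_t)+\langle\lambda,v_t+P_t(x-x_t)-u\rangle$.
   - Set $G_t=(G_t^z,G_t^w)=\nabla_{z,w}\ell_t(s,z_t,w_t)$.
   - Set $S_t=(1+\sum_{i\le t}\|G_i\|^2)^{1/2}$ and $\alpha_t=4Q/S_t$.
   - Update $z_{t+1}=\Pi_{\mathcal Z}(z_t-\alpha_tG_t^z)$ and $w_{t+1}=\Pi_{\mathcal W}(w_t+\alpha_tG_t^w)$.
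4. Return $\hat v=\frac1T\sum_t\ell_t(s,z_t,w_t)$ and the row vector $\hat p=\frac1T\sum_t\nabla_s\ell_t(s,z_t,w_t)$.

NMDA runs $\mathrm{CUT}(o,0,\epsilon/(2K))$ and outputs the average of the root's iterates $x_t$.

### 3.3 Convergence Analysis of NMDA

**Assumption 1.** (Bounded Gradient) For $s,x,y$ in their sets and all $u$,
$$\|\nabla f(\cdot;\xi)\|\le L,\qquad\|\nabla_uf(\cdot;\xi)\|\le1,\qquad|f(s,x,0,y;\xi)|\le L.$$
Every leaf satisfies $\|V_\xi\|\le L$ and $\|\nabla V_\xi\|\le L$ on $\mathcal X_{K-1}$.

**Assumption 2.** (Smoothness) The gradient of $f(\cdot;\xi)$ is $L$-Lipschitz on the set where $y\in\mathcal Y_k$ and $(s,x,u)$ is arbitrary. Every leaf has an $L$-Lipschitz Jacobian.

**Assumption 3.** (Strong Concavity) The function $f(\cdot;\xi)$ is $\mu$-strongly concave in $y\in\mathcal Y_k$. The value $\mu=0$ is allowed.

**Assumption 4.** (Convexity) For each $y\in\mathcal Y_k$, the function $f(\cdot;\xi)$ is convex in $(s,x,u)$ on the whole space and nondecreasing in each coordinate of $u$. Each coordinate of every leaf is convex.

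**Theorem 1.** *Under Assumptions 1–4, for $0<\epsilon\le1$, NMDA is $\epsilon$-accurate. Its expected number of samples is at most*
$$(CQ^6)^K\,\epsilon^{-2}\min\{\kappa/\epsilon,\ \epsilon^{-2}\}^{K-1}.$$

**Remark 1.** For bounded $\kappa$, the exponent falls from $2K$ to $K+1$ without strong convexity in $x$. This includes multistage programs with smooth convex stage costs, by taking $\mathcal Y_k=\{0\}$ and $\mu=1$.

**Remark 2.** For $\mu=0$, the proof does not use Assumption 2, and bounded subgradients may replace gradients.

## 4 Grid Multilevel Estimation (GRID)

### 4.1 Learning Procedure of GRID

In low dimension it is better to compare values. Their mean squared error at accuracy $\eta$ is $O(\eta^2)$, which offsets the cost $\eta^{-2}$ of computing them.

The routine $\mathrm{GRID}(\omega,\eta)$ returns a function $\hat V_\omega^\eta$. At a leaf it returns $V_\omega$. At any other node, fix a large absolute constant $C_1$ and set
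$$\nu=\frac\eta{18L},\qquad H=3d\log\frac{3Q}\nu,\qquad J=\lfloor\log_2(1/\eta)\rfloor,\qquad\eta_l=2^l\eta.$$
Let $\mathcal N$ be a maximal $\nu$-separated subset of $\mathcal X_k$. Let $\hat f$ be the average of $f(\cdot;\xi)$ over $\lceil C_1Q^2H/\eta^2\rceil$ fresh children.

For $l=0,\dots,J$, draw $n_l=\lceil C_1Q^2H(J+1)4^l\rceil$ further children $\xi_{l,i}$. Using independent recursive calls, compute
$$\hat g(x)=\sum_{l=0}^J\frac1{n_l}\sum_{i=1}^{n_l}\Big(\hat V^{\eta_l}_{\xi_{l,i}}(x)-\hat V^{\eta_{l+1}}_{\xi_{l,i}}(x)\Big),\qquad x\in\mathcal N,\tag{5}$$
where the terms with index $J+1$ are zero. Return
$$\hat V^\eta_\omega(s)=\min_{x\in\mathcal N}\max_{y\in\mathcal Y_k}\hat f\big(s,x,\Pi_{\mathcal U}\hat g(x),y\big).\tag{6}$$
At the root, take $\eta=\epsilon/(2K)$ and output a minimizer in (6).

For convex problems we use a cheaper rule at height one. We draw $T=\lceil C_1Q^4/\eta^2\rceil$ leaves once. For each $s$, we run the loop of Algorithm 1 on these same leaves and set $\hat V_\omega^\eta(s)=\hat v$. If such a problem has $K=1$, we simply use NMDA.

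### 4.2 Convergence Analysis of GRID

**Theorem 2.** *Let $0<\epsilon\le1$ and $B=CQ^2d\log^3(Q/\epsilon)$. Under Assumption 1, GRID is $\epsilon$-accurate with at most $4K^2\epsilon^{-2}B^K$ samples. Under Assumptions 1, 3 and 4, the bound improves to $CQ^6\epsilon^{-2}B^{K-1}$.*

**Remark 3.** Thus $\tilde O(\epsilon^{-2})$ samples suffice for every fixed $d$ and $K$, however complicated the data process is. The running time of GRID, unlike that of NMDA, is exponential in $d$.

## 5 Lower Bounds

### 5.1 Optimality of the Proposed Methods

The hard instances hide a symbol at each node and split it into shares held by the children. Many shares are needed to learn anything about the symbol. A decision is a randomized guess of the shares, and the stage cost checks that consecutive guesses agree. A wrong guess of a symbol forces wrong guesses of almost all its shares. Its cost therefore survives $K$ averaging steps.

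**Theorem 3.** *There are absolute constants $L_0,C$ such that the following holds for all $K,d\ge1$, $L\ge L_0$, $\mu\in[0,1]$ and $0<\epsilon\le1/(100K)$.*

*(a) Under Assumptions 1–4, the sample complexity is at least*
$$Q^{-CK}\,\epsilon^{-2}\min\{d,\ \kappa/\epsilon,\ \epsilon^{-2}\}^{K-1}.$$

*(b) Under Assumptions 1–3, it is at least $Q^{-CK}\epsilon^{-2}d^K$.*

**Remark 4.** Theorems 1 and 2 match both bounds within a factor $(Q\log(1/\epsilon))^{O(K)}$. In part (a), there is no logarithmic gap when $d\ge\min\{\kappa/\epsilon,\epsilon^{-2}\}$. For $\mu=0$, the instances in (a) are multistage linear programs with complete recourse.

**Remark 5.** For convex $\Phi$, a subgradient of $\Phi+\iota_{\mathcal X_0}$ with norm $\epsilon$ certifies a gap of at most $2\epsilon$, where $\iota_{\mathcal X_0}$ is the indicator function. So (a) also applies to stationary points. In particular, the dimension-free rate $\epsilon^{-3}$ of [1] cannot extend to $K\ge3$, even with constant $\kappa$.

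### 5.2 Small Linear Programs

The polytopes behind Theorem 3 can have exponentially many vertices. The next result uses small explicit programs, in which consecutive decisions are coupled by linear equations. The sampling model is unchanged.

**Theorem 4.** *For $K\ge2$ and $r\ge1$, there is a family of $(K+1)$-stage stochastic linear programs with these properties:*

- *each stage has at most $(4rK)^{r+1}$ variables, which form a probability vector;*
- *all coefficients are $0$ or $1$, and the total cost lies in $[0,1]$;*
- *every stage is feasible for every feasible previous decision;*
- *every $\frac16$-accurate algorithm needs at least $\frac12(r+1)^K$ samples in expectation on some instance.*

For $r=1$, this gives $2^{K-1}$ samples with at most $16K^2$ variables per stage.

## 6 Conclusion

Each additional level of a convex compositional minimax problem multiplies the sample complexity by essentially $\min\{d,\kappa/\epsilon,\epsilon^{-2}\}$. Without convexity the factor is $d$. Variance reduction can therefore remove half or all of the growth in the accuracy exponent, but no algorithm avoids exponential growth in the depth.

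Two questions remain open. One is whether the convex bound of Theorem 2 can be attained in time polynomial in $d$. The other is the exact complexity of finding stationary points of nonconvex nested problems.

## A Useful Lemmas

**Lemma 1.** *Under Assumption 1, the function $V_\omega$ at height $h$ is $L$-Lipschitz and bounded in norm by $(h+1)L$. Hence every $g_\omega$ is $L$-Lipschitz with values in $\mathcal U$. Under Assumption 4, all coordinates of these functions are also convex.*

*Proof.* Use induction on $h$. The bound follows from $|f(s,x,u,y;\xi)|\le L+\|u\|$. Minima and maxima preserve the Lipschitz constant in $s$. Monotonicity in $u$ makes $\max_yf_\omega(s,x,g_\omega(x),y)$ jointly convex in $(s,x)$, and minimizing over $x$ preserves convexity. ∎

**Lemma 2.** *Under Assumptions 1, 3 and 4,*
$$\max_{w\in\mathcal W}\mathcal L(s,z,w)\ge\max_{y\in\mathcal Y_k}f_\omega(s,x,g_\omega(x),y),$$
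*with equality if $u=g_\omega(x)$. Consequently $\mathcal L(s,\cdot,\cdot)$ has a saddle point $(z^*,w^*)$ with value $V_\omega(s)$.*

*Proof.* Write $g=g_\omega(x)$. We have $\max_{\lambda\in\Lambda}\langle\lambda,g-u\rangle=\|(g-u)_+\|$. Since $g\le u+(g-u)_+$, monotonicity and Assumption 1 give
$$f_\omega(s,x,g,y)\le f_\omega(s,x,u,y)+\|(g-u)_+\|.$$
This proves the first claim. The minimax theorem and Lemma 1 give the second. ∎

**Lemma 3.** *Under Assumptions 1–4 with $\mu>0$, let $p^*=\nabla_sf_\omega(s,z^*,y^*)$. For all $z\in\mathcal Z$ and $w=(y,\lambda)\in\mathcal W$,*
$$\|\nabla_sf_\omega(s,z,y)-p^*\|^2\le4L\kappa\,\big(\mathcal L(s,z,w^*)-\mathcal L(s,z^*,w)\big).$$

*Proof.* Let $\varphi=f_\omega(\cdot,\cdot,y^*)$. The point $z^*$ minimizes $\varphi(s,\cdot)$ plus a convex function over $\mathcal Z$. Its optimality condition gives
$$\mathcal L(s,z,w^*)-V_\omega(s)\ge\varphi(s,z)-\varphi(s,z^*)-\langle\nabla_z\varphi(s,z^*),z-z^*\rangle.$$
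The function $\varphi$ is jointly convex and $L$-smooth on the whole space. By [29, Theorem 2.1.5], the right side is at least $\|\nabla\varphi(s,z)-\nabla\varphi(s,z^*)\|^2/(2L)$. This gradient includes the $s$-block.

Strong concavity gives $V_\omega(s)-\mathcal L(s,z^*,w)\ge\frac\mu2\|y-y^*\|^2$. Insert both bounds into
$$\|\nabla_sf_\omega(s,z,y)-p^*\|^2\le2L^2\|y-y^*\|^2+2\|\nabla\varphi(s,z)-\nabla\varphi(s,z^*)\|^2.\qquad∎$$

**Lemma 4.** *In Algorithm 1, let $R=6QS_T/T$. For all $z\in\mathcal Z$ and $w\in\mathcal W$,*
$$\frac1T\sum_t\langle G_t^z,z_t-z\rangle\le R,\qquad\frac1T\sum_t\langle G_t^w,w-w_t\rangle\le R.$$

*Proof.* Nonexpansiveness of the projection gives
$$\langle G_t^z,z_t-z\rangle\le\frac{\|z_t-z\|^2-\|z_{t+1}-z\|^2}{2\alpha_t}+\frac{\alpha_t}2\|G_t\|^2.$$
The steps are nonincreasing, and $\mathcal Z$ has diameter at most $4Q$. Also $\|G_t\|^2/S_t\le2(S_t-S_{t-1})$. The sum over $t$ is therefore at most $2QS_T+4QS_T$. The proof for $w$ is the same. ∎

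## B Proof of Theorem 1

**Lemma 5.** *Let $\omega$ have height $h\ge1$, and let $0<\eta\le1$. The output of $\mathrm{CUT}(\omega,s,\eta)$ satisfies:*

*(a) $\mathbb E[\hat v+\hat p(s'-s)]\le V_\omega(s')+h\eta$ for every feasible $s'$;*

*(b) $\|\hat v-V_\omega(s)\|_{L^2}\le h\eta$;*

*(c) $\|\hat p\|\le L$, and $\mathbb E\|\hat p-p^*\|^2\le17Q\kappa\eta$ if $\mu>0$.*

*Proof.* We use induction on $h$, for all $\eta$ at once. Put $b=(h-1)\eta$, and let $\mathbb E_t$ condition on everything before iteration $t$.

*Step 1: the estimator.* For a fixed child, (4) has the same mean as $Y_0$. Apply (a) and (b) at the children. For $h=1$, use instead the convexity and exactness of the leaves. In both cases,
$$\mathbb E_t\ell_t(s',z,w)\le\mathcal L(s',z,w)+b,\qquad\mathbb E_t\ell_t(s,z_t,w)\ge\mathcal L(s,z_t,w)-b\tag{7}$$
for all feasible $s',z,w$. Here we used that $\lambda\in[0,1]$ when $h\ge2$.

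Let $\Gamma_t^2=\|v_t\|^2+\|P_t\|^2$. If $h=1$, then $\Gamma_t^2\le2L^2$. If $h\ge2$, condition on the child. By induction and Lemma 1, $\mathbb E\|Y_l\|^2\le5Q^2$.

When $J>0$, all the $Y_l$ estimate the same pair $(V_\xi(x_t),p^*)$ of the child. The mean squared error of $Y_l$ is at most
$$K^2(2^l\eta)^2+17Q\kappa2^l\eta\le10Q^2\kappa2^l\eta.$$
Hence $\mathbb E\|Y_l-Y'_{l+1}\|^2\le60Q^2\kappa2^l\eta$. Moreover,
$$\sum_{l<J}\frac{\kappa2^l\eta}{\pi_l}\le\sum_{l<J}\big(\kappa2^l\eta+2^{-l/2}\big)\le5.$$
The summands of (4) are independent. Adding their variances to the squared mean gives
$$\mathbb E_t\Gamma_t^2\le310Q^2\le(18Q)^2.$$

We have $\|G_t\|\le3Q+\Gamma_t$, and $|\ell_t|\le3Q+\sqrt5\,\Gamma_t$ at feasible points. Therefore
$$\|G_t\|_{L^2}\le21Q,\qquad\|\ell_t\|_{L^2}\le44Q,\qquad\|R\|_{L^2}\le132Q^2/\sqrt T\le\eta/3.\tag{8}$$

*Step 2: the value.* The function $\ell_t$ is convex in $(s',z)$ and concave in $w$. Lemma 4 therefore gives
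$$\hat v+\hat p(s'-s)\le\frac1T\sum_t\ell_t(s',z,w_t)+R,\qquad\hat v\ge\frac1T\sum_t\ell_t(s,z_t,w)-R.\tag{9}$$
In the first inequality, take $z$ from a saddle point of $\mathcal L(s',\cdot,\cdot)$. Taking expectations and using (7) proves (a).

Now take $s'=s$ and $(z,w)=(z^*,w^*)$. Let $Z_1,Z_2$ be the two averages in (9), with each summand centered by its $\mathbb E_t$-mean. By (7) and the saddle property,
$$|\hat v-V_\omega(s)|\le b+R+|Z_1|+|Z_2|.\tag{10}$$
Each $Z_i$ is an average of martingale differences, so $\|Z_i\|_{L^2}\le44Q/\sqrt T\le\eta/3$. This proves (b).

*Step 3: the slope.* The bound $\|\hat p\|\le L$ follows from Assumption 1. Subtracting the inequalities in (9) and using (7) gives
$$\frac1T\sum_t\mathbb E\big[\mathcal L(s,z_t,w^*)-\mathcal L(s,z^*,w_t)\big]\le2b+2\mathbb ER\le2h\eta.$$
The vector $\hat p$ differs from $\frac1T\sum_t\nabla_sf_\omega(s,z_t,y_t)$ by a martingale average of second moment at most $L^2/T$. Lemma 3 and Jensen's inequality give
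$$\mathbb E\|\hat p-p^*\|^2\le16L\kappa h\eta+2L^2/T\le17Q\kappa\eta.\qquad∎$$

**Lemma 6.** *Let $m(\eta)=\min\{\kappa/\eta,\eta^{-2}\}$ and $T_0=2\cdot400^2Q^4$. At height $h\ge1$, the expected number of samples used by CUT is at most*
$$N_h(\eta)=(12T_0)^h\eta^{-2}m(\eta)^{h-1}.$$

*Proof.* We have $T\le T_0\eta^{-2}$, which settles $h=1$. Let $h\ge2$, and note that $N_{h-1}(2^l\eta)\le4^{-l}N_{h-1}(\eta)$.

If $\kappa\eta<1$, then $2^{-J}<2\kappa\eta$. The expected cost of (4) is then at most
$$\Big(4^{-J}+2\kappa\eta\sum_{l\ge0}2^{-l/2}\Big)N_{h-1}(\eta)\le11\kappa\eta\,N_{h-1}(\eta).$$
Otherwise it is at most $N_{h-1}(\eta)$. Since $\min\{1,\kappa\eta\}=\eta^2m(\eta)$, the total is at most
$$T_0\eta^{-2}\big(1+11\eta^2m(\eta)N_{h-1}(\eta)\big)\le12T_0\,m(\eta)N_{h-1}(\eta).\qquad∎$$

We now prove the theorem. At the root, set
$$\ell_t^+(w)=\ell_t(0,z_t,w_t)+\langle G_t^w,w-w_t\rangle,\qquad A=\frac1T\sum_t(\mathbb E_t\ell_t^+-\ell_t^+).$$
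Concavity and (7) give $\mathcal L(0,z_t,w)\le\mathbb E_t\ell_t^+(w)+b$. By Lemma 2, convexity in $z$ and Lemma 4,
$$\Phi(\hat x)\le\max_w\frac1T\sum_t\mathcal L(0,z_t,w)\le\hat v+R+b+\max_wA(w).$$
The function $A$ is affine, and $\mathbb EA(0)=0$. By (8), its slope has $L^2$-norm at most $21Q/\sqrt T$. Since $\|w\|\le\sqrt2$, we get $\mathbb E\max_wA(w)\le\eta/3$.

Lemma 5(b) now gives $\mathbb E\Phi(\hat x)\le\Phi_*+2K\eta=\Phi_*+\epsilon$. Lemma 6 with $\eta=\epsilon/(2K)$ gives the sample bound. ∎

## C Proof of Theorem 2

Let $\|Z\|_\psi=\sup_{p\ge1}\|Z\|_{L^p}/\sqrt p$ be the sub-Gaussian norm, so that $\mathbb E|Z|\le\|Z\|_\psi$. We use three standard facts, of which the first two are in [27, Chapter 2].

- Independent centered variables satisfy $\|\sum_iZ_i\|_\psi^2\le C\sum_i\|Z_i\|_\psi^2$.
- Arbitrary variables satisfy $\|\max_{i\le N}|Z_i|\|_\psi\le C\sqrt{\log(2N)}\max_i\|Z_i\|_\psi$.
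- By Azuma's inequality, an average of $T$ martingale differences bounded by $a$ has $\psi$-norm at most $Ca/\sqrt T$.

**Lemma 7.** *At height $h\ge1$, for every fixed $s$ and $0<\eta\le1$, we have $\|\hat V^\eta_\omega(s)-V_\omega(s)\|_\psi\le h\eta$.*

*Proof.* First consider the rule for convex problems at height one. Inequality (10) holds with $b=0$, and it does not use smoothness. Since $\Gamma_t\le\sqrt2L$ surely, we have $R\le132Q^2/\sqrt T$, and the martingale differences are bounded by $88Q$. Azuma's inequality proves the claim for large $C_1$.

For rule (6) we use induction, starting from the exact leaves. Put
$$E_f=\sup_{\mathcal X_k\times\mathcal U\times\mathcal Y_k}|\hat f-f_\omega|(s,\cdot),\qquad E_g=\max_{x\in\mathcal N}\|\hat g(x)-g_\omega(x)\|.$$
On $\mathcal N\times\mathcal Y_k$, the objectives in (2) and (6) differ by at most $E_f+E_g$. The objective in (2) is $2L$-Lipschitz in $x$. Hence the error is at most $\mathcal E=E_f+E_g+2L\nu$.

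Take a product of $\nu$-nets of the three sets, with at most $e^H$ points. Restricting the supremum in $E_f$ to this product loses at most $4L\nu$. Since $|f|\le2Q$, the first two facts give $\|E_f\|_\psi\le4L\nu+\eta/3$.

Fix $x$ and a unit vector $\theta$. For $l<J$, the $\theta$-component of a level-$l$ summand in (5) has $\psi$-norm at most $3K\eta_l$. This follows by conditioning on the child, because both terms estimate the same value. For $l=J$, the norm is at most $Q+K\le4Q\eta_J$. Therefore
$$\|\langle\theta,\hat g(x)-\mathbb E\hat g(x)\rangle\|_\psi^2\le C\sum_{l=0}^J\frac{Q^2\eta_l^2}{n_l}\le\frac{C\eta^2}{C_1H}.$$
The means in (5) telescope, so $\|\mathbb E\hat g(x)-g_\omega(x)\|\le(h-1)\eta$.

The norm of a vector is at most twice its largest component along a $\frac12$-net of the unit sphere. Such a net and $\mathcal N$ together give at most $e^H$ pairs $(\theta,x)$. For large $C_1$, it follows that $\|E_g\|_\psi\le(h-1)\eta+\eta/3$. Since $6L\nu=\eta/3$, we conclude that $\|\mathcal E\|_\psi\le h\eta$. ∎

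At the root, $\Phi(\hat x)-\Phi_*\le2\mathcal E$, whose mean is at most $2K\eta=\epsilon$.

It remains to count samples. Let $A_h$ be the supremum, over $\epsilon/(2K)\le\eta\le1$, of $\eta^2$ times the cost at height $h$. A child at level $l$ costs at most $(1+2A_{h-1})/\eta_l^2$. Multiplying by $n_l$, summing over $l$ and adding the cost of $\hat f$ gives
$$1+A_h\le CQ^2H(J+1)^2(1+A_{h-1})\le B(1+A_{h-1}),$$
where $H$ and $J$ are evaluated at $\eta=\epsilon/(2K)$. We have $A_0=0$ in general, and $A_1\le CQ^4$ for convex problems. Both bounds follow. ∎

## D Proofs of Theorems 3 and 4

### D.1 Codes and hidden labels

Put $\gamma=1-1/(2K)$, so that $\gamma^K\ge\frac12$. Call a linear code $\mathcal C\subseteq\mathbb F_q^{\{0,\dots,n\}}$ *$r$-good* if it has two properties.

1. Two codewords that differ at position $0$ differ in at least $\gamma n$ of the positions $1,\dots,n$.
2. For each $S\subseteq\{1,\dots,n\}$ with $|S|\le r$, some codeword has $c_0=1$ and vanishes on $S$.

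**Lemma 8.** *Let $r\ge1$ and $n=16Kr$, and let $q$ be a prime with $(44K)^2\le q\le2(44K)^2$. Then there is an $r$-good code with $|\mathcal C|\le q^{2r}$.*

*Proof.* Fix a nonzero $a_0\in\mathbb F_q^{2r}$, and draw $a_1,\dots,a_n$ independently and uniformly from $\mathbb F_q^{2r}$. The codewords are the vectors $(\langle a_j,z\rangle)_{j=0}^n$ for $z\in\mathbb F_q^{2r}$.

If property 1 fails, some $z\ne0$ is orthogonal to $8r=n/(2K)$ of the random vectors. This has probability at most
$$q^{2r}\binom n{8r}q^{-8r}\le q^{2r}(2eK/q)^{8r}\le q^{-2r}.$$
If property 2 fails, $a_0$ is a nontrivial combination of some $r$ of them. This has probability at most
$$\binom nrq^rq^{-2r}\le(16eK/q)^r\le q^{-r/2}.$$
The two bounds sum to less than one. ∎

A *sharing of depth $D$* assigns labels $\tau_\omega\in\mathbb F_q$ to the complete $n$-ary tree of depth $D$, so that
$$c(\omega)=(\tau_\omega,\tau_{\omega1},\dots,\tau_{\omega n})\in\mathcal C$$
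at every internal node. The sharings form a vector space. We call the nodes at depth $D$ *bottom nodes*.

**Lemma 9.** *Let $\mathcal C$ be $r$-good with $q\ge5$, and let $\tau$ be a uniformly random sharing of depth $D$. Suppose a randomized procedure reads bottom labels adaptively, at most $(r+1)^D/2$ of them in expectation. If it outputs a probability vector $\hat\pi$ on $\mathbb F_q$, then $\mathbb E[1-\hat\pi_{\tau_o}]\ge2/5$.*

*Proof.* We claim that, for every set $S$ of fewer than $(r+1)^D$ bottom nodes, some sharing has root label $1$ and vanishes on $S$. This is clear for $D=0$.

For $D\ge1$, at most $r$ of the root's subtrees contain $(r+1)^{D-1}$ or more elements of $S$. Choose a codeword with $c_0=1$ that vanishes at these children, and label their subtrees by zero. For every other child $j$, use $c_j$ times the sharing given by induction. This proves the claim.

Now condition on the procedure's randomness and transcript, and let $S$ be the set it read. Then $\tau$ is uniform on a coset of the space of sharings that vanish on $S$. If $|S|<(r+1)^D$, the claim shows that $\tau_o$ is uniform. By Markov's inequality, this happens with probability at least $\frac12$. Thus $\mathbb E[1-\hat\pi_{\tau_o}]\ge\frac12(1-1/q)\ge\frac25$. ∎

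Let $U$ be uniform on $\mathbb F_q$. For $0<\beta\le1$, a draw from $\mathsf P_\sigma$ equals $\sigma$ with probability $\beta$ and is drawn from $U$ otherwise.

**Lemma 10.** *Use the code of Lemma 8. Suppose the procedure can only request draws from $\mathsf P_{\tau_\omega}$ at bottom nodes $\omega$ of its choice. The conclusion of Lemma 9 holds if its expected number of draws is at most*
$$N_*=\frac{(r+1)^D}{64(16K)^{2D}q^3\beta^2}.$$

*Proof.* Put $\rho=\frac14(16K)^{-D}$ and $M=\lfloor\rho^2/(q^3\beta^2)\rfloor$. We have $\mathrm{KL}(\mathsf P_\sigma\|U)\le\chi^2(\mathsf P_\sigma\|U)=(q-1)\beta^2$. Pinsker's inequality gives $\mathrm{TV}(\mathsf P_\sigma^M,U^M)\le\rho/q$. Consequently
$$\sum_{a\in\mathbb F_q^M}\min_\sigma\mathsf P_\sigma^M(a)\ge1-\sum_\sigma\mathrm{TV}(\mathsf P_\sigma^M,U^M)\ge1-\rho.$$
So $\mathsf P_\sigma^M=(1-\rho)\mathsf R+\rho\mathsf R_\sigma$ for probability laws $\mathsf R,\mathsf R_\sigma$, where $\mathsf R$ does not depend on $\sigma$.

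We simulate the draws by reading labels. At each bottom node, independently with probability $\rho$, read the label and generate the first $M$ draws from $\mathsf R_{\tau_\omega}$. Otherwise generate them from $\mathsf R$. If more than $M$ draws are requested at a node, read its label and continue with $\mathsf P_{\tau_\omega}$.

This simulation is exact for every $\tau$. Its expected number of reads is at most
$$\rho n^D+\frac{N_*}{M+1}\le\frac{r^D}4+\frac{(r+1)^D}4,$$
so Lemma 9 applies. ∎

Let $e_\sigma$, for $\sigma\in\mathbb F_q$, be the standard basis of $\mathbb R^q$. Put $E_c=(e_{c_0},\dots,e_{c_n})$ and $\mathcal P=\mathrm{conv}\{E_c:c\in\mathcal C\}$. Each $\phi\in\mathcal P$ consists of probability vectors $\phi^0,\dots,\phi^n$. For every $c\in\mathcal C$,
$$\frac1n\sum_{j=1}^n\big(1-\phi^j_{c_j}\big)\ge\gamma\big(1-\phi^0_{c_0}\big).\tag{11}$$
Indeed, both sides are affine in $\phi$, and property 1 gives the inequality at each vertex.

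### D.2 Proof of Theorem 3

Fix a prime $q$ as in Lemma 8, and put $m=\min\{d,\kappa/\epsilon,\epsilon^{-2}\}$ and $\beta=10\epsilon$. Take
$$r=\Big\lfloor\frac m{10^5K^3L}\Big\rfloor\ \text{ in (a)},\qquad r=\lfloor d/q\rfloor\ \text{ in (b)}.$$

**Degenerate cases.** If $r=0$, or if $K=1$ in (a), it suffices to prove the lower bound $1/(100\epsilon^2)$. Take $\mathcal X_0=[-1,1]$ and $\mathcal Y_k=\{0\}$. Let the only cost be $\xi x$ at the root, where $\xi=\pm1$ has mean $4\epsilon$ or $-4\epsilon$.

The expected gap, averaged over the two instances, is at least $4\epsilon(1-\mathrm{TV})$, where TV is the distance between the transcript laws. Accuracy forces $\mathrm{TV}\ge3/4$. Each sample contributes at most $100\epsilon^2$ to the relative entropy. The chain rule and Pinsker's inequality give the bound.

In the remaining cases, take $n=16Kr$ and the code of Lemma 8.

**Decisions in (a).** Put $D=K-1$ and $\delta=(n+1)^{-1/2}$.

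- For $k\le K-2$, let $\mathcal X_k=\delta\mathcal P$ and $\phi(x)=x/\delta$.
- Let $\mathcal X_{K-1}$ be the probability simplex of $\mathbb R^q$, and set $\phi^0(x)=x$ there.

These sets fit in the unit ball of $\mathbb R^d$, since $(n+1)q\le10^5K^3r\le d$.

**Decisions in (b).** Put $D=K$ and $\delta=1$, and let each $\mathcal X_k$ be the unit ball. By comparing volumes, the ball contains $2^d$ points at mutual distance at least $\frac12$. Since $|\mathcal C|\le q^{2r}\le2^d$, we can assign a distinct such point $p_c$ to each codeword.

Fix a smooth radial bump $\chi$ with $0\le\chi\le1$, $\chi(0)=1$ and support in $\{\|x\|\le\frac15\}$. Set
$$\phi(x)=E_0+\sum_{c\in\mathcal C}\chi(x-p_c)(E_c-E_0).$$
The supports are disjoint. Thus $\phi(x)\in\mathcal P$ and $\phi(p_c)=E_c$, and the first two derivatives of each block $\phi^j$ are bounded by an absolute constant.

In both cases, the choices of $r$ and $\epsilon$ give $q\le d$ and
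$$\beta\le\delta,\qquad100K\mu\epsilon\le\delta^2.\tag{12}$$

**The tree and the costs.** Draw a uniformly random sharing $\tau$ of depth $D$. Each node at depth less than $K-1$ has $n$ equally likely children, indexed by $j$. The leaves below a node $\omega$ at depth $K-1$ are generated as follows.

- In (a), draw $\sigma\sim\mathsf P_{\tau_\omega}$ and set $V_\xi(x)=1-\phi^0_\sigma(x)$.
- In (b), draw $j$ uniformly, draw $\sigma\sim\mathsf P_{\tau_{\omega j}}$, and set $V_\xi(x)=1-\phi^j_\sigma(x)$.

Let $\mathcal Y_k=\{y\in\mathbb R_+^q:\sum_\sigma y_\sigma\le1\}$. At the root, use $f=u-\frac\mu2\|y\|^2$, so that $\Phi=g_o$. At any other internal node, with last index $j$, use
$$f(s,x,u,y)=u+\delta\langle y,\phi^0(x)-\phi^j(s)\rangle-\frac\mu2\|y\|^2.\tag{13}$$

Assumptions 1–3 hold for an absolute constant $L_0$. In (a), each $\delta\phi^j$ is linear with norm at most one, and the leaves are affine. So Assumption 4 holds as well. Only the distributions of the leaves depend on $\tau$.

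**The optimal value.** Put $v_0=(1-\beta)(1-1/q)$. At each node choose $x_\omega$ with $\phi(x_\omega)=E_{c(\omega)}$. At depth $K-1$ in (a), choose $x_\omega=e_{\tau_\omega}$ instead. All coupling terms in (13) then vanish, and $g_\omega(x_\omega)=v_0$ at depth $K-1$. Hence $\Phi_*\le v_0$.

**The cost of a wrong guess.** Put $\beta_k=\gamma^{D-k}\beta$ and $\Delta=\mu\beta^2/(2\delta^2)$. We claim that every node at depth $k\le K-1$ satisfies
$$g_\omega(x)\ge v_0+\beta_k\big(1-\phi^0_{\tau_\omega}(x)\big)-(K-1-k)\Delta.\tag{14}$$
At depth $K-1$, this is an equality in (a), and it follows from (11) in (b).

Suppose (14) holds at depth $k\ge1$. By (12), the vector $y=(\beta_k/\delta)e_{\tau_\omega}$ is feasible. Substituting it in (13) cancels the dependence on $x$ in (14), and gives
$$V_\omega(s)\ge v_0+\beta_k\big(1-\phi^j_{\tau_\omega}(s)\big)-(K-k)\Delta.$$
Averaging over the $n$ siblings and applying (11) proves (14) at depth $k-1$.

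We have $\beta_0\ge5\epsilon$, and (12) gives $K\Delta\le\epsilon/2$. Thus
$$\Phi(x)-\Phi_*\ge5\epsilon\big(1-\phi^0_{\tau_o}(x)\big)-\epsilon/2.$$

**Counting samples.** Each sample can be simulated with at most one draw of the kind allowed in Lemma 10. Suppose an algorithm uses at most $N_*$ samples in expectation on every instance. Lemma 10 with $\hat\pi=\phi^0(\hat x)$ shows that its gap, averaged over $\tau$, is at least $3\epsilon/2$. Therefore the sample complexity is at least
$$N_*=\frac{(r+1)^D}{6400(16K)^{2D}q^3\epsilon^2}.$$
In (a), we have $D=K-1$ and $r+1\ge m/(10^5K^3L)$. In (b), we have $D=K$ and $r+1\ge d/q$. Since $q=O(K^2)$ and $Q\ge2$, both bounds follow. ∎

### D.3 Proof of Theorem 4

Choose a prime $q$ with $2rK<q\le4rK$, and put $n=q-1$. Let $\mathcal C$ consist of the value tables of polynomials over $\mathbb F_q$ of degree at most $r$.

This code is $r$-good. Two distinct polynomials agree at no more than $r\le n/(2K)$ points. The polynomial $\prod_{j\in S}(1-X/j)$ gives property 2.

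Draw a uniformly random sharing of depth $K$. The data process chooses independent uniform indices $j_1,\dots,j_K\in\{1,\dots,n\}$. For $k=0,\dots,K-1$, the decision $x_k$ is a probability vector on $\mathcal C$. For $k\ge1$ it must satisfy
$$\sum_{c:\,c_0=\sigma}x_k(c)=\sum_{c:\,c_{j_k}=\sigma}x_{k-1}(c)\qquad\text{for all }\sigma\in\mathbb F_q.$$
These equations are always feasible, using constant polynomials. The only cost is paid at the leaf $\xi=(j_1,\dots,j_K)$, and it equals
$$\sum_{c:\,c_{j_K}\ne\tau_\xi}x_{K-1}(c).$$

Choosing $c(\omega)$ at every node is feasible and costs zero, so $\Phi_*=0$. On the other hand, consider a node $\omega$ at depth $k$ and a decision $x$ there. Backward induction with (11) and the coupling equations shows that the optimal remaining cost is at least
$$\gamma^{K-k}\sum_{c:\,c_0\ne\tau_\omega}x(c).$$
In particular, $\Phi(x)\ge\frac12\sum_{c:\,c_0\ne\tau_o}x(c)$.

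Each sample reveals at most one bottom label. By Lemma 9, an algorithm that uses at most $(r+1)^K/2$ samples in expectation has average gap at least $\frac15$. It is therefore not $\frac16$-accurate. ∎
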